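\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\renewcommand{\Re}{\operatorname{Re}}

\title{\itshape Localized Variations in the Fractional Calculus:\\ A Sharp Porosity Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The classical proof of Legendre's condition uses variations that vanish, together with their derivative, outside a short interval. For a Riemann--Liouville derivative of order $0<\alpha<1$ no such variation exists. We show that it does exist, and can be taken $C^\infty$, once an exceptional set of arbitrarily small measure is allowed. More generally, let $E$ be a compact set such that every short interval of length $r$ contains a hole of length at least a constant times $r(\log 1/r)^{-p}$. If $p<2$, then a smooth function and its fractional derivative can be prescribed on $E$ independently of each other, with arbitrary smooth data. For $p>1$ such sets can have almost full measure. The exponent $2$ is sharp: for every $p>2$ there is a Cantor set of this kind on which a smooth function and its fractional derivative vanish only if the whole past of the function is zero.

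\bigskip
\noindent\textbf{AMS Subject Classification:} 26A33; 49K05; 31A15.
\end{abstract}


\section{Introduction}

Variational problems with derivatives of noninteger order entered mechanics with the work of Riewe \cite{Riewe}, and their optimality conditions have been studied ever since. A recurring difficulty is memory. A classical variation can be switched off: once it vanishes, so does its derivative. The fractional derivative of a variation remains active after the variation has ended.

The history of the Legendre condition shows this well. Lazo and Torres \cite{LT} formulated the condition for functionals $\int_a^b L(x,y,{_aD}_x^\alpha y)\,dx$ with $0<\alpha<1$. Their argument relies on a nonzero variation $\eta$, supported in an interval $[c,c+d]$, which is asserted to satisfy
\begin{equation}\label{eq:loc}
\eta(x)={_aD}_x^\alpha\eta(x)=0
\end{equation}
for all $x\in(c+d,b]$. Bourdin and Ferreira \cite[Proposition~3.3]{BF} showed that no function has this property, and they proved the Legendre condition, for Caputo derivatives, by Ekeland's principle (see also \cite{YYM}). This leaves a question about the variation itself. Since \eqref{eq:loc} cannot hold on all of $(c+d,b]$, on how large a part of that interval can it hold?

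The closest results that we know concern symmetric kernels. Havin \cite{Havin} proved that a function $f$ on the line, H\"older continuous with exponent greater than $1-\alpha$, is zero if it vanishes together with its Riesz potential $f*|x|^{\alpha-1}$ on a set of positive measure (see also \cite{Izyurov}). So, for the symmetric derivative $(-d^2/dx^2)^{\alpha/2}$, the analogue of \eqref{eq:loc} holds only on a null set when $\eta\in C_c^\infty(\R)$ is nonzero. Some smoothness is needed: Beliaev and Havin \cite{BH} constructed a continuous $f$ for which the conclusion fails, and Izyurov \cite{Izyurov} a H\"older continuous one. Uniqueness sets for a function and its convolution were studied by J\"oricke and Havin \cite{JH}, who also prescribed the two functions on sparse sets for kernels with semirational symbols, a class that does not contain $(i\xi)^\alpha$. More recent work treats sets at a positive distance from the support \cite{GR} and discrete sets \cite{Motta}.

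Here we show that the one-sided derivative behaves differently from the symmetric one. A nonzero $C^\infty$ variation can satisfy \eqref{eq:loc} on all of $(c+d,b]$ except a set of arbitrarily small measure. In fact, the two zeros in \eqref{eq:loc} can be replaced by any two smooth functions, on any compact set that has holes of relative size $(\log 1/r)^{-p}$ at every small scale $r$, provided that $p<2$ (Theorem~\ref{thm:A}). For the central Cantor sets with $p>2$ we prove the opposite: \eqref{eq:loc} forces the past of $\eta$ to vanish (Theorem~\ref{thm:B}). These Cantor sets have positive measure exactly when $p>1$, so the transition takes place among sets of positive measure. To our knowledge, neither result was known.

Theorem~\ref{thm:A} is proved by successive corrections at finer and finer scales, a strategy that we take from Wolff \cite{Wolff}, Bourgain and Wolff \cite{BW} and \cite{BH,Izyurov}. Each correction is a Runge-type approximation, of the kind found for nonlocal operators by Dipierro, Savin and Valdinoci \cite{DSV} and for the Caputo derivative by Bucur \cite{Bucur}. The additional point is its cost. A correction placed in a hole of relative size $\eps$ acts only to the right of the hole, and for this reason it costs about $\exp(\eps^{-1/2})$. When $p<2$ this is less than every power of $1/r$. The same square root appears in the proof of Theorem~\ref{thm:B}, as the harmonic measure exponent at the tip of a slit.

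Section~\ref{sec:2} fixes the notation and introduces the sets. The interpolation theorem is proved in Section~\ref{sec:3} and the uniqueness theorem in Section~\ref{sec:4}. Section~\ref{sec:5} applies both to three examples, and Section~\ref{sec:6} closes with what remains open.


\section{The Riemann--Liouville Derivative and Porous Sets}
\label{sec:2}

The order $\alpha\in(0,1)$ is fixed throughout, and constants may depend on it. For background on fractional calculus we refer to \cite{SKM}.

\begin{definition}
The left Riemann--Liouville derivative of $y\in L_1([a,b])$ is
\[
{_aD}_x^\alpha y(x)=\frac{1}{\Gamma(1-\alpha)}\frac{d}{dx}\int_a^x\frac{y(u)}{(x-u)^{\alpha}}\,du .
\]
For a compactly supported distribution $T$ on $\R$ we put $D^\alpha T=(T*x_+^{-\alpha})'/\Gamma(1-\alpha)$.
\end{definition}

The two notions agree on $(a,b)$ if $y$ is extended by zero, and we write $D^\alpha$ for both. The operator $D^\alpha$ commutes with translations, derivatives and mollification, and $D^\alpha[y(\cdot/r)]=r^{-\alpha}(D^\alpha y)(\cdot/r)$ for $r>0$. The distribution $D^\alpha T$ is smooth on every open set where $T$ is smooth, and it vanishes to the left of the support of $T$. To the right of the support one has
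\begin{equation}\label{eq:tail}
D^\alpha y(x)=\frac{1}{\Gamma(-\alpha)}\int\frac{y(u)}{(x-u)^{1+\alpha}}\,du,
\qquad
D^\alpha\delta_0^{(i)}(x)=\frac{x^{-1-\alpha-i}}{\Gamma(-\alpha-i)},
\end{equation}
where $\delta_t$ is the Dirac mass at $t$. A smooth function is called \emph{flat} on a set if it vanishes there with all its derivatives.

\begin{definition}
Let $p>0$. A compact set $E\subset\R$ is \emph{logarithmically porous of order $p$} if there is $\kappa_0>0$ such that, for all sufficiently small $r$, every interval of length $r$ contains an open interval of length $\kappa_0\, r(\log 1/r)^{-p}$ disjoint from $E$.
\end{definition}

\begin{definition}\label{def:cantor}
Let $p>0$ and $0<\kappa\le 1/2$. The \emph{cell} of generation $0$ is $[0,1]$. For $k\ge1$, remove from each cell of generation $k-1$ the open middle interval of relative length $\kappa k^{-p}$. The removed intervals are the \emph{gaps} of generation $k$, and the $2^k$ remaining closed intervals are the cells of generation $k$. The points that are never removed form the Cantor set $E_{p,\kappa}$.
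\end{definition}

The common length $\ell_k$ of the cells of generation $k$ satisfies
\begin{equation}\label{eq:ratio}
2\le \ell_{k-1}/\ell_k\le 4 .
\end{equation}

\begin{remark}\label{rem:cantor}
The measure of $E_{p,\kappa}$ is $\prod_{k\ge1}(1-\kappa k^{-p})$. It is positive exactly when $p>1$, and in that case it tends to $1$ as $\kappa\to0$. Moreover, $E_{p,\kappa}$ is logarithmically porous of order $p$. Indeed, consider an interval of small length $r$. If its middle third misses $E_{p,\kappa}$, there is nothing to prove. Otherwise the interval contains a cell of generation $k$, where $k$ is the first index with $\ell_k<r/3$. By \eqref{eq:ratio} we have $\ell_k\ge r/12$ and $k=O(\log 1/r)$, so the middle gap of this cell is long enough.
\end{remark}


\section{The Interpolation Theorem}
\label{sec:3}

We need three lemmas. The first is a form of Bernstein's classical estimate for polynomial approximation.

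\begin{lemma}\label{lem:bern}
Let $0<\eps\le1$, $\lambda>0$, and let $I=[x_0,x_1]$ have length between $1/(2\eps)$ and $1/\eps$. Let $f$ be holomorphic and bounded by $M$ in the half-plane $\Re z>x_0-1/2$, and real on $I$. Then there is a real polynomial $q$ of degree at most $\lambda\eps^{-1/2}$ such that
\[
|f-q|\le 4M\eps^{-1/2}e^{-\lambda}\ \text{ on } I,
\qquad
|q(z)|\le 4M\eps^{-1/2}e^{4\lambda}\ \text{ for } |z-x_0|\le 2 .
\]
\end{lemma}

\begin{proof}
Put $\tau=\sqrt\eps$ and $\mathcal E_t=\{z:|z-x_0|+|z-x_1|\le|I|\cosh t\}$. Since $|I|(\cosh\tau-1)<1$, the ellipse $\mathcal E_\tau$ lies in the given half-plane. Hence the expansion $f=\sum a_jT_j$ in the Chebyshev polynomials of $I$ has $|a_j|\le2Me^{-j\tau}$ \cite[Theorem~8.1]{Trefethen}. Let $q$ be the sum of the terms with $j\le\lambda/\tau$. The first bound follows from $1-e^{-\tau}\ge\tau/2$. The disc $|z-x_0|\le2$ lies in $\mathcal E_{4\tau}$, because $|I|+4\le|I|(1+8\eps)\le|I|\cosh4\tau$. On that ellipse $|T_j|\le e^{4j\tau}$, which gives the second bound.
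\end{proof}

The next lemma produces a function that lives in two small holes and whose fractional derivative is close to a given polynomial between the holes and close to zero elsewhere. We denote by $\|P\|$ the largest modulus of a coefficient of the polynomial $P$. Let $\varphi$ be the multiple of $e^{-1/(1-x^2)}\mathbf 1_{(-1,1)}$ with integral $1$, and let $\varphi_\eps=\eps^{-1}\varphi(\cdot/\eps)$. We use the standard bound $\|\varphi^{(i)}\|_\infty\le C_0^{i+1}(i!)^2$.

\begin{lemma}\label{lem:corr}
Let $m\ge1$, let $\eps>0$ be sufficiently small in terms of $m$, and put $\Lambda=\log(1/\eps)$. For every real polynomial $P$ of degree less than $m$ there is a real $w\in C^\infty(\R)$, supported in $[-\eps,\eps]\cup[1-\eps,1+\eps]$, such that
\begin{equation}\label{eq:corr1}
\left|\left(D^\alpha w-P\,\mathbf 1_{(0,1)}\right)^{(j)}(x)\right|\le\frac{\eps^m\|P\|}{(1+|x|)^{1+\alpha}}
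\end{equation}
whenever $0\le j\le m+1$ and $\dist(x,\{0,1\})>2\eps$, and such that
\begin{equation}\label{eq:corr2}
\|w^{(j)}\|_\infty\le (j!)^2\eps^{-2j}\exp\left(\eps^{-1/2}\Lambda^4\right)\|P\|
\qquad\text{for all } j\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
We may assume $\|P\|=1$. On polynomials of degree less than $m$, convolution with $\varphi_\eps$ tends to the identity as $\eps\to0$. So $P=\tilde P*\varphi_\eps$ for such a polynomial $\tilde P$ with $\|\tilde P\|\le2$.

The function $f_0(z)=z^{-1-\alpha}\tilde P(1/z)$ is bounded in $\Re z>1/2$ by a constant depending only on $m$. Lemma~\ref{lem:bern} with $\lambda=\Lambda^2$ gives a polynomial $q_0$ with
\[
|f_0-q_0|\le e^{-\Lambda^2/2}\ \text{ on } [1,1/\eps],
\qquad |q_0(z)|\le e^{5\Lambda^2}\ \text{ for } |z|\le1 .
\]
If $\Re z>-1/2$, then $|z/(1+z)|<1$ and $|1+z|>1/2$. Therefore
\[
f_1(z)=-(1+z)^{-1-\alpha}\,q_0\left(\frac{z}{1+z}\right)
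\]
is bounded there by $4e^{5\Lambda^2}$. Lemma~\ref{lem:bern} with $\lambda=6\Lambda^2$ gives a polynomial $q_1$ with
\[
|f_1-q_1|\le e^{-\Lambda^2/2}\ \text{ on } [0,1/\eps],
\qquad |q_1(z)|\le e^{30\Lambda^2}\ \text{ for } |z|\le1 .
\]
Both degrees are at most $n=\lfloor6\Lambda^2\eps^{-1/2}\rfloor$. By Cauchy's inequalities, the coefficients $q_{0,i}$ and $q_{1,i}$ have modulus at most $e^{30\Lambda^2}$. Define
\[
T=\sum_{i=0}^n\Gamma(-\alpha-i)\left(q_{0,i}\,\delta_0^{(i)}+q_{1,i}\,\delta_1^{(i)}\right),
\qquad w=T*\varphi_\eps .
\]
By \eqref{eq:tail}, the difference $D^\alpha T-\tilde P\,\mathbf 1_{(0,1)}$ equals
\[
\begin{cases}
0 & \text{if } x<0,\\
x^{-1-\alpha}\,(q_0-f_0)(1/x) & \text{if } 0<x<1,\\
(x-1)^{-1-\alpha}\,(q_1-f_1)(1/(x-1)) & \text{if } x>1.
\end{cases}
\]
At distance at least $\eps$ from $\{0,1\}$ it is therefore bounded by $C\eps^{-2}e^{-\Lambda^2/2}(1+|x|)^{-1-\alpha}$. Convolving with $\varphi_\eps^{(j)}$, we bound the left side of \eqref{eq:corr1} by $C_m\eps^{-m-3}e^{-\Lambda^2/2}(1+|x|)^{-1-\alpha}$. This proves \eqref{eq:corr1} for small $\eps$.

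For \eqref{eq:corr2} we may assume $n\le1/\eps$ and $4C_0\le1/\eps$. Since $(i+j)!\le2^{i+j}\,i!\,j!$, for $i\le n$ we have
\[
\|\varphi_\eps^{(i+j)}\|_\infty\le(4C_0/\eps)^{i+j+1}(i!)^2(j!)^2\le(j!)^2\eps^{-2j-4n-2}.
\]
Also $|\Gamma(-\alpha-i)|\le|\Gamma(-\alpha)|$. It remains to note that
$2(n+1)|\Gamma(-\alpha)|e^{30\Lambda^2}\eps^{-4n-2}\le\exp(\eps^{-1/2}\Lambda^4)$ for small $\eps$.
\end{proof}

We now place copies of this function in the holes of $E$. The size of a function at scale $s$ is measured by
\[
\|v\|_{s,n}=\max_{0\le j\le n}s^j\|v^{(j)}\|_\infty .
\]

\begin{lemma}\label{lem:step}
Let $E$ be logarithmically porous of order $p$, and let $p<p'<2$. For each $m\ge1$ there is $\bar s_m\in(0,1)$ with the following property. Let $0<s\le\bar s_m$, and put $\eps=(\log1/s)^{-p'}$ and $\tilde s=\eps^2s$. Then $\tilde s\le s/2$, and for each $v\in C_c^\infty(\R)$ there are $W,\tilde v\in C_c^\infty(\R)$ such that
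\begin{enumerate}
\item[(i)] $W=0$ and $\tilde v=v-D^\alpha W$ in a neighborhood of $E$, and $W$ is supported within distance $s$ of $E$;
\item[(ii)] $\|\tilde v\|_{\tilde s,n}\le(\tilde s/s)^{(m-1)/2}\,\|v\|_{s,n}$ for $n=m$ and for $n=m+1$;
\item[(iii)] $\|W^{(j)}\|_\infty\le(j!)^2s^{-2j-1}\|v\|_{s,m}$ for all $j\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Throughout, $s$ is small in terms of $m$, $p'$ and $E$. Put $r=\eps s$, so that $\tilde s=\eps r$. Because $p'>p$, porosity gives points $c_i\in[2ir,(2i+1)r]$, $i\in\mathbb Z$, with $\dist(c_i,E)>10\tilde s$. The distances $d_i=c_{i+1}-c_i$ lie in $[r,3r]$. Let $\mathcal A$ be the finite set of indices $i$ for which $(c_i,c_{i+1})$ meets $E$.

For $i\in\mathcal A$, let $P_i$ be the Taylor polynomial of degree $m-1$ at $0$ of $\xi\mapsto v(c_i+d_i\xi)$. Since $d_i\le s$, we have $\|P_i\|\le\|v\|_{s,m}$. Let $w_i$ be the function that Lemma~\ref{lem:corr} associates with $P_i$, and set
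\[
W(x)=\sum_{i\in\mathcal A}d_i^{\alpha}\,w_i\left(\frac{x-c_i}{d_i}\right).
\]
The $i$th term is supported within distance $3\tilde s$ of $\{c_i,c_{i+1}\}$. So $W$ has the support properties in (i), and at most two terms are nonzero at any point. By \eqref{eq:corr2},
\[
\|W^{(j)}\|_\infty\le2(j!)^2(\eps^3s)^{-j}\exp\left(\eps^{-1/2}\Lambda^4\right)\|v\|_{s,m}.
\]
Now $\eps^3\ge s$, and $\eps^{-1/2}\Lambda^4=o(\log1/s)$ because $p'<2$. This proves (iii).

Let $\dist(x,E)\le4\tilde s$. Then $x\in(c_i,c_{i+1})$ for some $i\in\mathcal A$, and $x$ is at distance more than $6\tilde s$ from every $c_{i'}$. Thus \eqref{eq:corr1} applies at $x$ to every term of $W$. Let $\pi_i(x)=P_i((x-c_i)/d_i)$. Since $\tilde s\le d_{i'}$ and the points $c_{i'}$ are $r$-separated, for $j\le m+1$ we get
\[
\tilde s^{\,j}\left|(D^\alpha W-\pi_i)^{(j)}(x)\right|
\le\eps^m\|v\|_{s,m}\sum_{i'}\left(1+\frac{|x-c_{i'}|}{3r}\right)^{-1-\alpha}
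\le C\eps^m\|v\|_{s,m}.
\]
For $j\le m$, Taylor's formula gives
\[
\tilde s^{\,j}\left|(v-\pi_i)^{(j)}(x)\right|\le\tilde s^{\,j}(3r)^{m-j}\|v^{(m)}\|_\infty\le3^m\eps^m\|v\|_{s,m}.
\]
For $j=m+1$ the left side equals $\tilde s^{\,m+1}|v^{(m+1)}(x)|\le\eps^m\|v\|_{s,m+1}$.

Finally, let $\chi$ be the convolution of $\varphi_{\tilde s}$ with the indicator function of the $2\tilde s$-neighborhood of $E$. Then $\chi=1$ near $E$, $\chi$ is supported within distance $3\tilde s$ of $E$, and $\|\chi\|_{\tilde s,m+1}\le C_m$. Put $\tilde v=\chi\,(v-D^\alpha W)$. The product rule yields $\|\tilde v\|_{\tilde s,n}\le C_m'\eps^m\|v\|_{s,n}$ for $n=m,m+1$. For small $s$ we have $C_m'\eps^m\le\eps^{m-1}=(\tilde s/s)^{(m-1)/2}$, which is (ii).
\end{proof}

We can now prove the first main result.

\begin{theorem}\label{thm:A}
Let the compact set $E\subset(a,b)$ be logarithmically porous of order $p<2$, and let $U\subset(a,b)$ be an open set containing $E$. For all $g,h\in C^\infty(U)$ there is $y\in C_c^\infty(U)$ such that $y-g$ and ${_aD}_x^\alpha y-h$ are flat on $E$. In particular,
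\[
y(x)=g(x)\quad\text{and}\quad{_aD}_x^\alpha y(x)=h(x)\qquad\text{for all } x\in E .
\]
\end{theorem}

\begin{proof}
Take $\chi_0\in C_c^\infty(U)$ equal to $1$ near $E$, and put $y_0=\chi_0g$ and $v_0=\chi_0\,(h-D^\alpha y_0)$. Fix $p'\in(p,2)$. Let $m_0=3$, choose $0<s_0\le\bar s_3$ smaller than $\dist(E,\R\setminus U)$, and put $M=1+\|v_0\|_{s_0,3}$. We construct $s_k$, $m_k$ and $v_k$ so that
\begin{equation}\label{eq:inv}
s_k\le\bar s_{m_k},\qquad\|v_k\|_{s_k,m_k}\le Ms_k^{(m_k-3)/2}.
\end{equation}
This holds for $k=0$. Given the data at step $k$, apply Lemma~\ref{lem:step} to $m_k$, $s_k$, $v_k$, and put $s_{k+1}=\tilde s$, $v_{k+1}=\tilde v$, $W_k=W$ and $y_{k+1}=y_k+W_k$. By (ii), condition \eqref{eq:inv} holds at step $k+1$ with the choice $m_{k+1}=m_k$. If it also holds with the choice $m_{k+1}=m_k+1$, we take this larger value. Otherwise we take $m_{k+1}=m_k$.

We claim that $m_k\to\infty$. If $m_k=m$ for all large $k$, then (ii) with $n=m+1$ gives
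\[
\|v_k\|_{s_k,m+1}=O\left(s_k^{(m-1)/2}\right)=o\left(s_k^{(m-2)/2}\right).
\]
As $s_k\to0$, the value $m+1$ is then eventually allowed in \eqref{eq:inv}, a contradiction.

By (iii) and \eqref{eq:inv},
\[
\|W_k^{(j)}\|_\infty\le M(j!)^2s_k^{(m_k-3)/2-2j-1}.
\]
For each $j$ this is summable in $k$, because $m_k\to\infty$ and $s_k\le2^{-k}$. Hence $y_k$ converges, uniformly with all derivatives and with supports in a fixed compact subset of $U$, to some $y\in C_c^\infty(U)$. Consequently $D^\alpha y_k\to D^\alpha y$ with all derivatives. By \eqref{eq:inv}, also $v_k\to0$ with all derivatives. For every $k$, property (i) gives $y_k=g$ and $h-D^\alpha y_k=v_k$ in a neighborhood of $E$. Differentiating these identities at points of $E$ and letting $k\to\infty$ completes the proof.
\end{proof}

Taking for $E$ an affine copy of $E_{3/2,\kappa}$ with $\kappa$ small, we obtain a theorem of Lusin type.

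\begin{corollary}
For each $\delta>0$ there is a compact set $E\subset(a,b)$, of measure greater than $b-a-\delta$, on which every pair $g,h\in C^\infty((a,b))$ coincides with the pair $y,{_aD}_x^\alpha y$ for some $y\in C_c^\infty((a,b))$.
\end{corollary}


\section{The Uniqueness Theorem}
\label{sec:4}

In this section $E=E_{p,\kappa}$ with $p>2$, and $a<0<1<b$. We consider a function $y\in L_1([a,b])$, smooth in a neighborhood of $[0,1]$, such that
\begin{equation}\label{eq:hyp}
y=D^\alpha y=0\quad\text{on } E .
\end{equation}
Since $E$ has no isolated points, both functions are flat on $E$. The memory of $y$ is then very small at fine scales, and we shall carry this smallness to a fixed scale.

It is convenient to regard $(-1,0)$ as the gap of generation $0$. Two distinct gaps of generation at most $k$ are at distance at least $\ell_k$ from each other. For a cell $I$, let $k(I)$ be its generation, $t_I$ its right endpoint and $G_I$ the gap adjoining it on the left. We call $B_I=\overline{G_I}\cup I$ the \emph{block} of $I$. The blocks of one generation tile $[-1,1]$, and each is the union of two blocks of the next generation.

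Fix $\gamma$ with $1/p<\gamma<1/2$. The influence of earlier gaps on a cell $I$ of generation $k$ is measured by
\begin{equation}\label{eq:omega}
\omega(I)=\max_G\left(\frac{|G|\,\ell_k}{(t_I-\sup G)^2}\right)^{\gamma},
\end{equation}
where $G$ runs over the gaps of generation at most $k$ that lie to the left of $I$. The choice $G=(-1,0)$ gives $\omega(I)\ge\ell_k^\gamma$, so $k$ is large when $\omega(I)$ is small. We call $I$ \emph{regular} if $\omega(I)<1$. In that case the choice $G=G_I$ gives $|G_I|<\ell_k$, and so $B_I\subset[t_I-2\ell_k,t_I]\cap[0,1]$.

For a regular cell $I$ and $z\in\mathbb C\setminus(-\infty,t_I]$ define, with the principal branch,
\[
F_I(z)=\int_a^{t_I}\frac{y(u)\,du}{(z-u)^{1+\alpha}},
\qquad
H_I(z)=\int_{B_I}\frac{y(u)\,du}{(z-u)^{1+\alpha}} .
\]
The function
\[
(z-t_I)^{1+\alpha}H_I(z)=\int_{B_I}y(u)\left(\frac{z-t_I}{z-u}\right)^{1+\alpha}du
\]
extends holomorphically to the complement of $B_I$ in the Riemann sphere. Hence $|H_I|$ extends continuously to that domain, and $\log|H_I|$ is subharmonic there (we allow the constant $-\infty$). With $k=k(I)$, put
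\[
\Delta_I=\{z:|z-t_I-6\ell_k|\le3\ell_k\},
\qquad
Z_I=\max\left\{\sup_{z\in\Delta_I}|F_I(z)|,\ \sup_{|z-t_I|\ge3\ell_k}|H_I(z)|\right\}.
\]

\begin{lemma}\label{lem:flat}
For every $j$ there is $C_j$ such that $Z_I\le C_j\,2^{-jk(I)}$ for all regular cells $I$.
\end{lemma}

\begin{proof}
Let $t=t_I$. By flatness, for each $i$ we have $|y(u)|\le C_i|t-u|^i$ in a fixed neighborhood of $[0,1]$, uniformly in $I$. This gives the bound for $H_I$. Since $|z-u|\ge t-u$ when $\Re z>t\ge u$, it also shows that each derivative of $F_I$ is bounded in the half-plane $\Re z>t$, uniformly in $I$.

The function $y\mathbf 1_{[a,t]}$ is smooth near $t$, and hence so is its fractional derivative. That derivative equals $D^\alpha y$ to the left of $t$, so it is flat at $t$. By \eqref{eq:tail} it equals $F_I/\Gamma(-\alpha)$ to the right of $t$. Thus all derivatives of $F_I$ tend to zero as $z\downarrow t$. Taylor's formula now gives $|F_I(z)|\le C_j|z-t|^j$ for $\Re z>t$, and $|z-t|\le9\ell_{k(I)}$ on $\Delta_I$.
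\end{proof}

We shall use the classical two-constants estimate for a slit disc.

\begin{lemma}\label{lem:slit}
Let $\psi$ be subharmonic near the disc $|z-z_0|\le R$. Suppose that $\psi\le A$ on the disc, where $A\ge0$, and that $\psi\le0$ on one of its radii. Then $\psi(z)\le2A\sqrt{|z-z_0|/R}$ on the disc.
\end{lemma}

\begin{proof}
We may take the unit disc and the radius $[-1,0]$. The function $(4A/\pi)\Re\arctan\sqrt z$ is bounded and harmonic in the slit disc. Away from $z=-1$, its boundary values are $A$ on the circle and $0$ on the slit, so it majorizes $\psi$. Finally,
$\Re\arctan\zeta=\frac12\arctan\frac{2\Re\zeta}{1-|\zeta|^2}\le|\zeta|$ for $|\zeta|<1$.
\end{proof}

The main step bounds $Z_I$ by its value on a much finer cell $Q$, up to small powers of its values on two other cells, in such a way that the weight $\omega$ almost does not increase.

\begin{lemma}\label{lem:three}
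There are $N\in\mathbb N$, $C_*\ge1$ and $\omega_0\in(0,1)$ with the following property. For each cell $I$ of generation $k$ with $\omega(I)<\omega_0$ there are regular cells $J$, $K$, $Q$ and numbers $\theta_1,\theta_2\in(0,1/12]$ such that
\begin{enumerate}
\item[(i)] $k(Q)=k+N$, $|k(J)-k|\le N$ and $|k(K)-k|\le N$;
\item[(ii)] $\omega(Q)+\theta_1\omega(J)+\theta_2\omega(K)\le\omega(I)+C_*k^{-p\gamma}$;
\item[(iii)] if $Z_Q\le\delta$, $Z_J\le\delta e^{A_1}$ and $Z_K\le\delta e^{A_2}$, with $\delta>0$ and $A_1,A_2\ge0$, then
$Z_I\le C_*\,\delta\,e^{\theta_1A_1+\theta_2A_2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use positive integers $n_1$, $n_2$, $N$ with $n_1+3\le n_2<N$, which are fixed in Step~2. Constants $C$ may depend on them. The number $\omega_0$ is chosen last, so $k$ may be assumed large. Write
\[
t=t_I,\qquad\ell=\ell_k,\qquad\rho=\ell_{k+n_2},\qquad\sigma=\ell_{k+N}.
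\]

\emph{Step 1: choice of the cells.} Call a gap \emph{old} if its generation is at most $k-n_1-6$, and \emph{young} otherwise. A young gap has length at most $Ck^{-p}\ell$. By \eqref{eq:ratio}, the interval $[t-7\ell_{k-n_1-3},t]$ is shorter than $\ell_{k-n_1-6}$, so it contains the right endpoint of at most one old gap. The two intervals $[t-7R,t-R)$ with $R\in\{\ell_{k-n_1},\ell_{k-n_1-3}\}$ are disjoint. We can therefore fix one of these two values of $R$ so that no old gap has its right endpoint in $[t-7R,t-R)$.

Let $G^*$ be the old gap with right endpoint in $[t-R,t]$ if there is one, and let $G^*=G_I$ otherwise. Put $c=\sup G^*$. In both cases $G^*$ takes part in \eqref{eq:omega}, and
\begin{equation}\label{eq:star}
t-R\le c\le t-\ell,\qquad|G^*|\le\omega(I)^{1/\gamma}R^2/\ell .
\end{equation}
If $\omega_0$ is small, it follows that every gap with right endpoint in $[t-7R,t]$ is shorter than $\sigma$. In particular $t>7R$. A point of $[t-7R,t]$ lies either in a cell of generation $j$ or in one of these short gaps, followed by such a cell. Hence
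\begin{equation}\label{eq:dense}
\begin{gathered}
\text{for $x\in[t-7R,t]$ and $j\le k+N$, some cell of generation $j$}\\
\text{has its right endpoint in $[x,x+2\ell_j]$.}
\end{gathered}
\end{equation}
By \eqref{eq:dense} there is a cell $J$ of length $R$ with $t-7R\le t_J\le t-5R$. The disc $\Delta_J$ contains the disc $|z-t|\le2R$. Let $K$ be the cell $[c,c+\rho]$. Let $\mathcal Q$ be the family of cells of generation $k+N$ that lie in $[t_J,t]$ but not in $K$. Then $\#\mathcal Q\le C$, and $B_K$ together with the blocks of the cells in $\mathcal Q$ tiles $[t_J,t]$.

\emph{Step 2: the weights.} Let $I'\in\{J,K\}\cup\mathcal Q$ have length $\ell'$, and let $G$ be a gap that takes part in $\omega(I')$. There are three cases.
\begin{itemize}
\item If $G$ is young, it contributes at most $(|G|/\ell')^\gamma\le Ck^{-p\gamma}$.
\item If $G$ is old and $G\ne G^*$, then it lies to the left of $J$. So $t_J-\sup G\ge R$ and $t-\sup G\le8(t_{I'}-\sup G)$. It contributes at most $(64\ell'/\ell)^\gamma\omega(I)$.
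\item If $G=G^*$, then $I'\ne J$ and $t_{I'}-c\ge\rho$. By \eqref{eq:star} it contributes at most $(R^2\ell'/(\ell\rho^2))^\gamma\omega(I)$.
\end{itemize}
Put $\theta_1=7\sqrt{\ell/R}$ and $\theta_2=10\sqrt{\rho/\ell}$. Using $64^\gamma\le8$, we obtain, for every $Q'\in\mathcal Q$,
\begin{align*}
\theta_1\omega(J)&\le56\,(\ell/R)^{1/2-\gamma}\,\omega(I)+Ck^{-p\gamma},\\
\theta_2\omega(K)&\le80\,(R/\ell)^{2\gamma}(\rho/\ell)^{1/2-\gamma}\,\omega(I)+Ck^{-p\gamma},\\
\omega(Q')&\le8\,(R/\rho)^{2\gamma}(\sigma/\ell)^{\gamma}\,\omega(I)+Ck^{-p\gamma}.
\end{align*}
Since $0<\gamma<1/2$, by \eqref{eq:ratio} we can fix first $n_1$, then $n_2$ and then $N$, independently of $I$, so that $\theta_1,\theta_2\le1/12$ and each of the three coefficients of $\omega(I)$ is at most $1/3$. For small $\omega_0$, all the cells considered are then regular. Let $Q\in\mathcal Q$ be a cell for which $Z_Q$ is largest. Properties (i) and (ii) hold.

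\emph{Step 3: bounds on the real axis.} Assume the hypotheses of (iii). Put $F=F_J$, $H=H_K$ and $\delta_1=(1+\#\mathcal Q)\delta$. Let $x\in[t-2R,t]$. By \eqref{eq:dense} there is a cell $Q'\subset[t_J,t]$ of generation $k+N$ with $3\sigma\le x-t_{Q'}\le5\sigma$, and so $x\in\Delta_{Q'}$. If $x\le c$, then $Q'$ lies to the left of $K$, and
\[
F_{Q'}(x)=F(x)+\sum_{Q''\in\mathcal Q,\ t_{Q''}\le t_{Q'}}H_{Q''}(x).
\]
If $x\ge t_K+3\rho$, then $Q'$ lies to the right of $K$, because $5\sigma<3\rho$, and the same identity holds with $F+H$ in place of $F$. In both cases $F_{Q'}(x)$ and each $H_{Q''}(x)$ have modulus at most $\delta$. Therefore
\begin{equation}\label{eq:real}
|F|\le\delta_1\ \text{ on } [t-2R,c],
\qquad
|F+H|\le\delta_1\ \text{ on } [t_K+3\rho,t].
\end{equation}

\emph{Step 4: crossing the gap $G^*$.} We have $\log(|F|/\delta_1)\le A_1$ on the disc $|z-t|\le2R$. Lemma~\ref{lem:slit}, applied in the smaller disc $|z-c|\le R$, gives
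\begin{equation}\label{eq:near}
|F|\le\delta_2:=\delta_1\exp\left(2A_1\sqrt{\ell/R}\right)\quad\text{on } [c,c+\ell].
\end{equation}
Note that $\rho\le\ell/120^2$, because $\theta_2\le1/12$. By \eqref{eq:real} and \eqref{eq:near}, $|H|\le2\delta_2$ on $[t_K+3\rho,t_K+\ell/2]$.

Consider $\psi=\log(|H|/(2\delta_2))$ as a function of $\zeta=3\rho/(z-t_K)$. It is subharmonic near the disc $|\zeta|\le1$, at most $A_2$ on that disc, and at most $0$ on $[\xi,1]$, where $\xi=6\rho/\ell$. Lemma~\ref{lem:slit}, applied in the disc $|\zeta-\xi|\le1-\xi$, shows that for $|\zeta|\le\xi$
\[
\psi\le2A_2\sqrt{2\xi/(1-\xi)}\le4A_2\sqrt\xi\le\theta_2A_2 .
\]
In other words, with $\delta_3=\delta_2e^{\theta_2A_2}$,
\begin{equation}\label{eq:far}
|H(z)|\le2\delta_3\quad\text{for } |z-t_K|\ge\ell/2 .
\end{equation}
Together, \eqref{eq:real}, \eqref{eq:near} and \eqref{eq:far} give $|F|\le3\delta_3$ on the whole of $[t-2R,t]$. A last application of Lemma~\ref{lem:slit}, in the disc $|z-t|\le2R$, yields
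\[
|F(z)|\le3\delta_3\exp\left(5A_1\sqrt{\ell/R}\right)=3\delta_1e^{\theta_1A_1+\theta_2A_2}
\quad\text{for } |z-t|\le9\ell .
\]
On $\Delta_I$ we have $F_I=F+H+\sum_{Q'\in\mathcal Q}H_{Q'}$, and hence $|F_I|\le6\delta_1e^{\theta_1A_1+\theta_2A_2}$ there. The block $B_I$ is a union of blocks of the tiling in Step~1, and a point with $|z-t|\ge3\ell$ is at distance at least $\ell$ from each of them. So $|H_I(z)|\le2\delta_3+\delta_1$ at such points, first off the real axis and then everywhere by continuity. This proves (iii).
\end{proof}

The second main result follows by a maximum principle on the family of cells.

\begin{theorem}\label{thm:B}
Let $p>2$, $0<\kappa\le1/2$ and $a<0<1<b$. Let $y\in L_1([a,b])$ be of class $C^\infty$ in a neighborhood of $[0,1]$. If
\[
y(x)={_aD}_x^\alpha y(x)=0\qquad\text{for all } x\in E_{p,\kappa},
\]
then $y=0$ almost everywhere in $[a,1]$.
\end{theorem}

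\begin{proof}
Fix $0<\beta<p\gamma-1$, and put
\[
V(I)=\omega(I)+k(I)^{-\beta},\qquad e_k=k^{-\beta}-(k+N)^{-\beta}.
\]
Since $e_k\sim\beta Nk^{-1-\beta}$, there is $V_0\in(0,\omega_0)$ such that $k^{-\beta}<V_0$ implies
\begin{equation}\label{eq:large}
k>N,\qquad C_*k^{-p\gamma}\le e_k/2,\qquad(k-N)^{-\beta}-(k+N)^{-\beta}\le3e_k .
\end{equation}
Fix $\mu>0$ with $\frac23\mu N>\log C_*$. By Lemma~\ref{lem:flat}, the quantity $\log Z_I+\mu k(I)$ tends to $-\infty$ as $k(I)\to\infty$ through regular cells. In particular it has an upper bound $M\in\R$. We claim that
\begin{equation}\label{eq:max}
\log Z_I+\mu k(I)+\lambda\left(V_0-V(I)\right)\le M
\end{equation}
for every $\lambda>0$ and every regular cell $I$.

Suppose that \eqref{eq:max} fails for some $\lambda$. Its left side then attains a maximum, larger than $M$, at a regular cell $I$ of some generation $k$. Necessarily $Z_I>0$ and $V(I)<V_0$. So \eqref{eq:large} holds, and Lemma~\ref{lem:three} provides cells $J$, $K$, $Q$. By maximality, every regular cell $I'$ satisfies
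\[
\log Z_{I'}\le\log Z_I+\mu\left(k-k(I')\right)+\lambda\left(V(I')-V(I)\right).
\]
In view of part (i) of that lemma and \eqref{eq:large}, the hypotheses of part (iii) hold with
\begin{gather*}
\log\delta=\log Z_I-\mu N+\lambda\left(\omega(Q)-\omega(I)-e_k\right),\\
A_1=2\mu N+\lambda\left(\omega(J)+3e_k\right),\qquad
A_2=2\mu N+\lambda\left(\omega(K)+3e_k\right).
\end{gather*}
Parts (ii) and (iii), together with $\theta_1+\theta_2\le1/6$, now give
\[
\log Z_I\le\log Z_I+\log C_*-\tfrac23\mu N+\lambda\left(C_*k^{-p\gamma}-e_k/2\right)<\log Z_I .
\]
This contradiction proves \eqref{eq:max}. Letting $\lambda\to\infty$, we find that $Z_I=0$ whenever $V(I)<V_0$.

Let $I$ be the rightmost cell of generation $k$, so that $t_I=1$. A gap $G$ of generation $j\ge1$ has $|G|\le2j^{-p}\ell_j$ and $1-\sup G\ge\ell_j$. Hence
\[
\omega(I)^{1/\gamma}\le\max\left\{2^{-k},\ \max_{1\le j\le k}2j^{-p}\,2^{j-k}\right\}\longrightarrow0
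\qquad(k\to\infty).
\]
For large $k$ we thus have $Z_I=0$. The function $\int_a^1y(u)(z-u)^{-1-\alpha}du$ vanishes on a disc, and therefore identically. Expanding it for large real $z$ shows that $\int_a^1u^jy(u)\,du=0$ for all $j\ge0$. So $y=0$ almost everywhere in $[a,1]$.
\end{proof}

\begin{remark}
Nothing can be said about $y$ on $(1,b]$, since those values do not affect $D^\alpha y$ on $E$. By translation and scaling, Theorem~\ref{thm:B} holds for affine copies of $E_{p,\kappa}$. Both theorems apply to the Caputo derivative of functions with $y(a)=0$, and by reflection to right derivatives.
\end{remark}


\section{Illustrative Examples}
\label{sec:5}

\begin{example}
We return to \eqref{eq:loc}. Let $\eta_0$ be a nonzero continuous function supported in $[c,c+d]\subset(a,b)$, for instance a smooth bump or the piecewise cubic used in \cite{LT}. Let $E\subset(c+d,b)$ be an affine copy of $E_{p,\kappa}$. We ask for $y\in C_c^\infty((c+d,b))$ such that the variation $\eta=\eta_0+y$ satisfies \eqref{eq:loc} on $E$.

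If $p<2$, such a $y$ exists, by Theorem~\ref{thm:A} with $U=(c+d,b)$, $g=0$ and $h=-D^\alpha\eta_0$. If $p>2$, none exists, by Theorem~\ref{thm:B}. By Remark~\ref{rem:cantor}, for any $p>1$ the set $E$ can be chosen to fill an arbitrarily large proportion of $(c+d,b)$.
\end{example}

\begin{example}\label{ex:min}
Let $p>1$ and $E=E_{p,\kappa}$, and consider
\[
\mathcal J[y]=\int_E\left[y(x)^2+\left({_{-1}D}_x^\alpha y(x)-1\right)^2\right]dx,
\qquad y\in C_c^\infty((-1,2)).
\]
The infimum is zero. To see this, take $w$ from Lemma~\ref{lem:corr} with $m=1$ and $P=1$, put $y(x)=2^\alpha w\left((2x+1)/4\right)$, and let $\eps\to0$.

For $1<p<2$ the infimum is attained, by Theorem~\ref{thm:A}. For $p>2$ it is not. Indeed, every cell meets $E$ in positive measure, so a minimizer would satisfy $y=0$ and $D^\alpha y=1$ at all points of $E$. Since $E$ has no isolated points, $y'=D^\alpha(y')=0$ on $E$. Theorem~\ref{thm:B} gives $y'=0$ in $[-1,1]$. Then $y=0$ and $D^\alpha y=0$ in $[-1,1]$, a contradiction. In particular, Theorem~\ref{thm:A} is false for every $p>2$, even for constant data.
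\end{example}

\begin{example}
Let $\alpha=1/2$ and $y\in C_c^\infty(\R)$. The bounded solution of the heat equation $u_t=u_{\xi\xi}$ on the half-line $\xi>0$ that starts from rest and has $u(t,0)=y(t)$ is given, after a Fourier transform in $t$, by $\hat y(\tau)e^{-\xi\sqrt{i\tau}}$. It is smooth up to the boundary, and its boundary flux is $-u_\xi(t,0)=D^{1/2}y(t)$.

By Theorem~\ref{thm:A}, the temperature and the flux at the end of a semi-infinite rod can therefore be prescribed independently, with arbitrary smooth data, on a set of times of almost full measure in $[0,1]$. By Theorem~\ref{thm:B}, their values on $E_{p,\kappa}$ with $p>2$ determine the solution for all $t\le1$.
\end{example}


\section{Conclusions}
\label{sec:6}

The memory of a fractional derivative cannot be cancelled on an interval where the function vanishes, but it can be cancelled, by a smooth function, on a set of almost full measure. What matters is the size of the holes of the set at each scale. Logarithmic porosity of order $p<2$ makes a function and its Riemann--Liouville derivative independent on the set, while for each $p>2$ the central Cantor sets are sets of uniqueness. The critical exponent does not depend on $\alpha$. Our arguments do not decide the case $p=2$. They also do not characterize all uniqueness sets, since Theorem~\ref{thm:B} is proved only for the sets of Definition~\ref{def:cantor} and their affine copies.


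\begin{thebibliography}{99}

\bibitem{BH}
D. B. Beliaev and V. P. Havin, On the uncertainty principle for M. Riesz potentials, \emph{Ark. Mat.} 39 (2001), 223--243.

\bibitem{BF}
L. Bourdin and R. A. C. Ferreira, Legendre's necessary condition for fractional Bolza functionals with mixed initial/final constraints, \emph{J. Optim. Theory Appl.} 190 (2021), 672--708; arXiv:2005.05609.

\bibitem{BW}
J. Bourgain and T. Wolff, A remark on gradients of harmonic functions in dimension $\ge3$, \emph{Colloq. Math.} 60/61 (1990), 253--260.

\bibitem{Bucur}
C. Bucur, Local density of Caputo-stationary functions in the space of smooth functions, \emph{ESAIM Control Optim. Calc. Var.} 23 (2017), 1361--1380.

\bibitem{DSV}
S. Dipierro, O. Savin and E. Valdinoci, All functions are locally $s$-harmonic up to a small error, \emph{J. Eur. Math. Soc.} 19 (2017), 957--966.

\bibitem{GR}
M. \'A. Garc\'ia-Ferrero and A. R\"uland, On two methods for quantitative unique continuation results for some nonlocal operators, arXiv:2003.06402.

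\bibitem{Havin}
V. P. Havin, The uncertainty principle for one-dimensional M. Riesz potentials, \emph{Dokl. Akad. Nauk SSSR} 264 (1982), 559--563.

\bibitem{Izyurov}
K. A. Izyurov, A uniqueness theorem for Riesz potentials, \emph{St. Petersburg Math. J.} 19 (2008), 577--595.

\bibitem{JH}
B. J\"oricke and V. P. Havin, The uncertainty principle for operators commuting with translations, I and II, \emph{Zap. Nauchn. Sem. LOMI} 92 (1979), 134--170, and 113 (1981), 97--134.

\bibitem{LT}
M. J. Lazo and D. F. M. Torres, The Legendre condition of the fractional calculus of variations, \emph{Optimization} 63 (2014), 1157--1165; arXiv:1312.4714.

\bibitem{Motta}
R. Motta, Uniqueness and non-uniqueness pairs for the fractional Laplacian, arXiv:2604.12997.

\bibitem{Riewe}
F. Riewe, Nonconservative Lagrangian and Hamiltonian mechanics, \emph{Phys. Rev. E} 53 (1996), 1890--1899.

\bibitem{SKM}
S. G. Samko, A. A. Kilbas and O. I. Marichev, \emph{Fractional Integrals and Derivatives: Theory and Applications}, Gordon and Breach, 1993.

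\bibitem{Trefethen}
L. N. Trefethen, \emph{Approximation Theory and Approximation Practice}, SIAM, 2013.

\bibitem{Wolff}
T. Wolff, Counterexamples with harmonic gradients in $\R^3$, in \emph{Essays on Fourier Analysis in Honor of Elias M. Stein}, Princeton University Press, 1995, 321--384.

\bibitem{YYM}
Shikhi Sh. Yusubov, Shakir Sh. Yusubov and E. N. Mahmudov, The Euler--Lagrange and Legendre necessary conditions for fractional calculus of variations, arXiv:2506.06736.

\end{thebibliography}

\end{document}
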